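# Dynamical dependence under arbitrary instantaneous coarse-graining: a sharp worst case for Gaussian linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barnett and Seth quantify a macroscopic variable's departure from emergence by its *dynamical dependence* $\mathsf T$, the transfer entropy from micro to macro, and minimise it over linear coarse-grainings. We ask what may be gained by admitting all instantaneous coarse-grainings, nonlinear or noisy. Trivially $\mathsf T\le\mathsf M$, where $\mathsf M$ is the smaller of the variable's predictability and the information about the future which it discards. We show that for stable, minimum-phase Gaussian linear systems this bound can always be halved, and that no better factor can be guaranteed. Every such system other than white noise has a nontrivial noisy observation with $\mathsf T\le\mathsf M/2$. Conversely, for every dimension $n$, coupling strength $0<s\le1/2$ and tolerance $\delta>0$, we construct a moving-average system, carrying $ns/2$ nats of predictability per step, in which *every* instantaneous coarse-graining has $\mathsf T\ge(1/2-s)\mathsf M-\delta$. These systems have very high order. For large even $n$, a weaker bound holds at an order independent of $n$.

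## 1 Introduction

A recording from hundreds of electrodes may be quite predictable as a whole, and yet offer no evident summary that predicts itself. It is tempting to blame the summaries we have tried. Averages and projections are a tiny part of what might be computed from the state of a system. Perhaps some threshold, parity or hash of the state, which nobody would think to examine, evolves by laws of its own.

This suspicion raises two questions:

- If we may coarse-grain the state however we like, how nearly self-contained a macroscopic process are we *guaranteed* to find? (1.1a)
- Which systems offer *no more* than the guarantee? (1.1b)

We answer the first, and construct examples for the second, in the setting of Gaussian linear systems.

### 1.1 Dynamical independence and its limits

Barnett and Seth (2021) call a macroscopic variable *dynamically independent* if the microscopic history does not improve on its self-prediction. They compute the departure from this condition for linear coarse-grainings of linear systems, and propose that its minimisers across scales portray the emergent structure of the system. A parameter count (their Section 3.3) suggests that a generic autoregression of order above one has no perfectly independent linear variable. This yields no quantitative lower bound, and says nothing about nonlinear variables.

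Once linearity is dropped, dynamical dependence can be made small in two uninteresting ways: by making the variable unpredictable, or by discarding nothing that matters. The real question is how far one can improve on these. Our main result is that, for instantaneous coarse-grainings, the guaranteed improvement is exactly a factor of two.

Section 2 sets out the definitions and the two trivial bounds. Section 3 states the results and describes the construction, and Section 4 discusses related work and limitations. Proofs are in the appendices.

## 2 Approach

### 2.1 Dynamical systems

A *Gaussian linear system* is a stationary process $X_t=H(z)\varepsilon_t$ on $\mathbb R^n$. Here $\varepsilon$ is standard Gaussian white noise, $z$ is the back-shift operator, and $H$ is rational, with no poles or singular values equal to zero on $|z|\le1$ (stable and minimum-phase). The environment is empty.

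We write $X^-$ and $X^+$ for the states before and after time $0$, $|\cdot|$ for the determinant of a matrix, and $\langle\cdot\rangle$ for the average over $|z|=1$. Let $S=HH^*$. Let $\Gamma,\Sigma,\Omega$ be the covariances of $X_0$ given nothing, given $X^-$, and given $(X^-,X^+)$. The classical prediction and interpolation formulae (Rozanov, 1967) read

$$\Gamma=\langle S\rangle,\qquad \log|\Sigma|=\langle\log|S|\rangle,\qquad \Omega^{-1}=\langle S^{-1}\rangle. \tag{2.1}$$

Writing $\mathsf I$ for mutual information in nats, we set

$$\mathsf P^*=\mathsf I(X_0:X^-)=\tfrac12\log\frac{|\Gamma|}{|\Sigma|},\qquad \mathsf D^*=\mathsf I(X_0:X^+\mid X^-)=\tfrac12\log\frac{|\Sigma|}{|\Omega|}. \tag{2.2}$$

By strict concavity of the log-determinant, both are positive unless $X$ is white.

### 2.2 Macroscopic variables and coarse-graining

A *coarse-graining* is any process

$$Y_t=f(X_t,R_t), \tag{2.3}$$

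where $f$ is a measurable map into a standard Borel space and the $R_t$ are iid and independent of $X$. We impose no continuity, dimension or cardinality. The noise $R_t$ may be absent. With or without it, $Y$ satisfies the supervenience condition of Barnett and Seth.

### 2.3 Dynamical dependence and its trivial bounds

We attach three quantities to a coarse-graining:

$$\mathsf T=\mathsf I(Y_0:X^-\mid Y^-),\qquad \mathsf P=\mathsf I(Y_0:X^-),\qquad \mathsf D=\mathsf I(X_0:X^+\mid Y_0,X^-). \tag{2.4}$$

The first is the dynamical dependence. The second is the *predictability* of $Y$. The third is the *discarded information*: what the present microstate newly reveals about the future, but $Y_0$ omits. Note that $\mathsf P\le\mathsf P^*$ and $\mathsf D=\mathsf D^*-\mathsf I(Y_0:X^+\mid X^-)$.

Dynamical dependence has both a backward-looking and a forward-looking form (Appendix A):

$$\mathsf T=\mathsf P-\mathsf I(Y_0:Y^-)=\mathsf I(X_0:Y^+\mid Y_0,X^-). \tag{2.5}$$

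Hence

$$\mathsf T\le\mathsf M:=\min(\mathsf P,\mathsf D). \tag{2.6}$$

Either bound can be made small in any system. Take $Y_t=\lfloor\lambda X_{1t}\rfloor \bmod k$. As $\lambda\to\infty$ its law given the past becomes uniform, so $\mathsf P\to0$. If instead we quantise the state ever more finely, then $\mathsf D\to0$. Small dynamical dependence is thus informative only when it is small *relative to* $\mathsf M$.

## 3 Linear systems

### 3.1 What every system offers

> **(3.1)** Every Gaussian linear system other than white noise has a coarse-graining $Y_t=X_t+R_t$, with Gaussian noise $R_t$, such that
> $$\mathsf P=\mathsf D\ge\tfrac12\min(\mathsf P^*,\mathsf D^*)\qquad\text{and}\qquad \mathsf T\le\tfrac12\mathsf M .$$
> Noise-free, finite-valued coarse-grainings satisfy the same relations up to an arbitrarily small error.

The proof is in Appendix B. Such a variable is merely a blurred view of the microstate, and we would hardly call it emergent. Yet there are systems in which nothing does appreciably better.

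### 3.2 Systems which offer no more

> **(3.2)** Let $n\ge1$, $0<s\le\frac12$ and $\delta>0$. There is a finite-order moving-average Gaussian linear system on $\mathbb R^n$, with $\mathsf P^*=ns/2$ and $|\mathsf D^*-\mathsf P^*|\le\delta$, for which every coarse-graining satisfies
> $$\mathsf T\ \ge\ (1-2s)\,\mathsf M\,\max\Big\{\frac12,\ 1-\frac{\mathsf M}{\mathsf P^*}\Big\}-\delta .$$

The proof is in Appendix C. The coupling $s$ does not shrink with $n$, so the predictability $\mathsf P^*$ may be as large as we please. Taking $s$ small, and then $\delta$ much smaller than $s$, answers (1.1a):

> **(3.3)** Fix $n\ge1$ and $0<\alpha\le\frac12$. Consider the constants $c$ for which every non-white Gaussian linear system on $\mathbb R^n$ has a coarse-graining with $\mathsf M\ge\alpha\min(\mathsf P^*,\mathsf D^*)$ and $\mathsf T\le c\,\mathsf M$. The least such constant is $c=\frac12$.

For very coarse variables (3.2) says more. Suppose $Y$ is discrete with entropy at most $\mathsf D^*$, which allows exponentially many states in $n$. Since $\mathsf I(Y_0:X^+\mid X^-)$ is at most the entropy of $Y_0$ minus $\mathsf P$, we have $\mathsf D\ge\mathsf P$. Then (2.5) and (3.2) give

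$$\mathsf I(Y_0:Y^-)\le\Big(2s+\frac{\mathsf P}{\mathsf P^*}\Big)\mathsf P+\delta. \tag{3.4}$$

When $s$ and $\mathsf P/\mathsf P^*$ are small, almost nothing that is predictable about such a variable can be predicted from its own history.

### 3.3 The construction

A *stage* of strength $h$ is a filter

$$K(z)=\prod_{j=1}^p\big(\sigma I+\rho\,U_jz^{b_j}\big),\qquad \sigma=e^{-h/2p},\quad \rho=\sqrt{1-\sigma^2}, \tag{3.5}$$

with orthogonal matrices $U_j$ and positive integer lags satisfying $b_{j+1}\ge3b_j$. We take $p\ge2$ so large that $\rho<\sigma$, which makes $K$ minimum-phase. If the $U_j$ run equally often through all signed permutation matrices, a stage scatters each innovation weakly over many future times, with no preferred direction. Our system is a cascade of many such stages, of total strength $s$, each acting on a far longer time scale than the last.

The intuition is as follows. If $Y$ captures a fraction $q$ of the state, then future values of $Y$ see a fraction $q$ of the fraction $1-q$ that the present value misses. A stage therefore adds about $\frac{nh}2q(1-q)$ to $\mathsf T$. For a linear projection, $q$ is fixed. For a nonlinear map it depends on what else is known, and may jump, as when an error-correcting code becomes decodable. The proof handles this by following every level of side information at once.

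### 3.4 Bounded order

The order of the system in (3.2) depends on $n$, and is enormous. At the price of a weaker inequality, the dependence on $n$ can be removed (Appendix D):

> **(3.6)** There is an absolute constant $c>0$ with the following property. For each $\delta>0$ there is an order $\ell$ such that, for all sufficiently large even $n$, some moving-average Gaussian linear system on $\mathbb R^n$ of order at most $\ell$ has $\mathsf P^*=n/2$ and, for every coarse-graining,
> $$\frac{\mathsf T}{n}\ \ge\ c\,\frac{\mathsf P}{n}\Big(\frac{\mathsf D}{n}\Big)^2-\delta .$$

## 4 Discussion

We have determined how much dynamical independence can be guaranteed in a Gaussian linear system under arbitrary instantaneous coarse-graining. Additive noise achieves the guarantee. No larger class of candidate maps, and no better search algorithm, can improve it in general.

### 4.1 Related approaches

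The closest work is Barnett and Seth (2021), whose calculations concern linear maps. Their measure is related to the *informational closure* of Bertschinger et al. (2006), who already distinguished trivial from nontrivial closure. Rosas et al. (2024) characterise exact closure through lumpability. Liu et al. (2024) optimise a different measure, effective information, over linear coarse-grainings of linear systems. Geiger and Temmel (2013) study aggregations of Markov chains that lose no information, a discrete counterpart of our second trivial route. We know of no earlier lower bound on dynamical dependence that holds uniformly over all coarse-grainings of a Gaussian system.

Several of our ingredients are borrowed. The quantities $\mathsf P^*$ and $\mathsf D^*$ are the multi-information and predictive information rates, whose duality was observed by Abdallah and Plumbley (2012). Identity (2.5) is a quantitative form of the equivalence of Granger and Sims causality (Chamberlain, 1982). The filter (3.5) is a matrix analogue of a Riesz product. Expansions of mutual information for weak signals are classical (Prelov and Verdú, 2004), and the martingale in Appendix C.1 is Föllmer's drift (Lehec, 2013).

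Adding side information to obtain a Hamilton–Jacobi equation is a method from mean-field inference, which we take from Mourrat (2018); see also Barbier and Macris (2019). There the signal distribution is fixed and the interactions are random. Here a single deterministic filter has to defeat every map $f$ at once.

### 4.2 Relationship with autonomy

Barnett and Seth deliberately do not require a dynamically independent variable to predict itself, and regard an independent white-noise variable as a finding about the system. Among linear maps this is reasonable. Among all maps, Section 2.3 shows that every Gaussian linear system has approximately such variables, at every finite cardinality. A nonlinear emergence portrait therefore needs a further axis, and (3.3) suggests one: the ratio $\mathsf T/\mathsf M$, with $1/2$ as its baseline.

### 4.3 Caveat

Our lower bounds concern constructed systems, not typical ones. They contain an additive tolerance, and (3.2) is sharp only as $s\to0$. We do not know whether the constant $1/2$ can be approached at an order independent of $n$. Finally, we have excluded aggregation over time. If that is allowed, every system has a perfectly independent, self-predicting variable, namely $\sum_{k\ge0}2^{-k}\varepsilon_{1,t-k}$.

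## Appendix A. The two forms of dynamical dependence

The first equality in (2.5) holds because $Y_0$ and $Y^-$ are independent given $X^-$. For the second we use an exchange identity. For any finite sequences of random variables,

$$\sum_i\mathsf I(B_i:A_{<i}\mid B_{<i})=\sum_j\mathsf I(A_j:B_{>j}\mid B_{\le j},A_{<j}), \tag{A.1}$$

since by the chain rule both sides equal $\sum_{j<i}\mathsf I(A_j:B_i\mid A_{<j},B_{<i})$.

Apply this to $A=X_{1..N}$ and $B=Y_{1..N}$, conditionally on $X_{\le0}$. Given $X_{<j}$, the variables $Y_{<j}$ may be dropped from the conditioning, so

$$\sum_{t=1}^N\big[\mathsf P-\mathsf I(Y_t:Y_{1..t-1})\big]-\mathsf I(Y_{1..N}:X_{\le0})=\sum_{j=1}^N\mathsf I(X_j:Y_{j+1..N}\mid Y_j,X_{<j}).$$

The subtracted term is at most

$$\mathsf I(X_{1..N}:X_{\le0})=\sum_{t=1}^N\big[\mathsf P^*-\mathsf I(X_t:X_{1..t-1})\big]=o(N). \tag{A.2}$$

Divide by $N$ and let $N\to\infty$. ∎

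## Appendix B. Proof of the upper bound (3.1)

Let $Y_t=X_t+R_t$ with $R_t\sim\mathcal N(0,\Lambda)$. Then

$$2\mathsf P=\log\frac{|\Gamma+\Lambda|}{|\Sigma+\Lambda|},\qquad 2\mathsf D=\log\frac{|\Omega^{-1}+\Lambda^{-1}|}{|\Sigma^{-1}+\Lambda^{-1}|},\qquad 2\mathsf T=\langle\log|S+\Lambda|\rangle-\log|\Sigma+\Lambda| .$$

**Choice of noise.** Choose coordinates in which $\Gamma=I$ and $\Omega=\operatorname{diag}(w_i)$. For $c>0$ let $\Lambda=\operatorname{diag}(\lambda_i)$, where $\lambda_i$ is the positive root of

$$\lambda^2/w_i-1=(c-1)(1+\lambda). \tag{B.1}$$

Equivalently, $\Lambda+\Lambda\Omega^{-1}\Lambda=c(\Gamma+\Lambda)$. Substitution gives $2\mathsf D-2\mathsf P=\log(c^n|\Sigma|/|\Lambda|)$.

The ratio $\lambda_i/c=(1+\lambda_i)/(1+\lambda_i/w_i)$ tends to $1$ as $c\to0$, and to $w_i$ as $c\to\infty$. So $\mathsf D-\mathsf P$ passes continuously from $-\mathsf P^*$ to $\mathsf D^*$. Fix $c$ with $\mathsf P=\mathsf D$, that is, with $|\Lambda|=c^n|\Sigma|$.

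**Bound on $\mathsf T$.** We have $(S+\Lambda)S^{-1}(S+\Lambda)=S+2\Lambda+\Lambda S^{-1}\Lambda$. Concavity of the log-determinant and (2.1) give

$$2\langle\log|S+\Lambda|\rangle-\log|\Sigma|\le\log|\Gamma+2\Lambda+\Lambda\Omega^{-1}\Lambda|=n\log(1+c)+\log|\Gamma+\Lambda| .$$

Minkowski's determinant inequality gives $|\Sigma+\Lambda|\ge(1+c)^n|\Sigma|$. Together these yield $4\mathsf T\le2\mathsf P$.

**Size of $\mathsf M$.** By data processing, $\mathsf P$ decreases and $\mathsf D$ increases with $\Lambda$. We also use the monotonicity of the matrix square root.

If $c\le1$, then (B.1) gives $\Lambda\preceq\Omega^{1/2}\preceq\Sigma^{1/2}$. Evaluating at $\Lambda=\Sigma^{1/2}$ shows $\mathsf P\ge\mathsf P^*/2$.

If $c\ge1$, rescale the coordinates so that $\Omega=I$. Then (B.1) gives $\Lambda\succeq\Gamma^{1/2}\succeq\Sigma^{1/2}$, and the same evaluation shows $\mathsf D\ge\mathsf D^*/2$.

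**Removing the noise.** The quantity $\mathsf T$ is the decreasing limit of $\mathsf P-\mathsf I(Y_0:Y_{-k..-1})$. For a fixed large $k$, it therefore suffices to approximate $\mathsf P$, $\mathsf I(Y_0:X^+\mid X^-)$ and $\mathsf I(Y_0:Y_{-k..-1})$. Quantising $Y$ finely does so with a finite-valued variable.

Now divide $\mathbb R^n$ into small cubes. Split each cube among the values $y$ in proportion to the mean of $\Pr(Y_0=y\mid X_0=x)$ over the cube. As the cubes shrink, the indicators of the resulting cells converge weak-\* in $L^\infty$ to these probabilities. The law of $X_{-k..0}$, and the laws of $X_0$ given $X^-$ and given $(X^-,X^+)$, have densities. Hence all the relevant probabilities converge, and the entropies follow by bounded convergence. ∎

## Appendix C. Proof of the lower bound (3.2)

Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. In particular they never depend on the coarse-graining.

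### C.1 Side information

Let $\xi$ be standard Gaussian on $\mathbb R^d$, and let $V=g(\xi,R)$ with $R$ independent of $\xi$. For $u\ge0$, split

$$\xi=\sqrt{1-e^{-u}}\,\xi'+e^{-u/2}\xi'' \tag{C.1}$$

into independent standard Gaussians. Define

$$\kappa_V(u)=\mathsf I(V:\xi'),\qquad Q_V(u)=\operatorname{Cov}\mathbb E[\xi''\mid V,\xi'],$$

so that $0\preceq Q_V\preceq I$. Suppose $Z$ is jointly Gaussian with $\xi$, the pair is independent of $R$, and $\operatorname{Cov}(\xi\mid Z)=e^{-u}I$. Since $\mathbb E[\xi\mid Z]$ is sufficient,

$$\mathsf I(V:Z)=\kappa_V(u),\qquad \mathbb E\operatorname{Cov}(\xi\mid V,Z)=e^{-u}\big(I-Q_V(u)\big).$$

We use the formula of Guo et al. (2005). If $W$ is independent standard Gaussian noise, the derivative of $\mathsf I(\xi:\sqrt\gamma\,\xi+W\mid\mathcal G)$ in $\gamma$ is half the minimum mean-square error of estimating $\xi$ from $(\sqrt\gamma\,\xi+W,\mathcal G)$. With $\gamma=e^u-1$ this gives the first of three facts:

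$$\kappa_V'=\tfrac12\operatorname{tr}Q_V,\qquad e^{-u}(I-Q_V)\ \text{is nonincreasing},\qquad e^uQ_V\ \text{is nondecreasing}. \tag{C.2}$$

The second holds because more information reduces the error covariance. For the third, write $\xi=B_1$ for a Brownian motion $B$. By the Brownian bridge property, $\mathbb E[(B_1-B_r)/(1-r)\mid V,B_{[0,r]}]$ is a martingale in $r$. Its covariance at $r=1-e^{-u}$ is $e^uQ_V(u)$.

### C.2 A weak observation

Let $\xi=\rho\zeta+\sigma W$, where $\zeta,W$ are standard Gaussian and $\rho^2+\sigma^2=1$. Suppose that $(\zeta,\mathcal G)$, $W$ and $R$ are independent. Then, as $\rho\to0$,

$$\mathsf I(\zeta:V\mid\mathcal G)=\tfrac12\rho^2\operatorname{tr}\big[Q_V(0)\,\mathbb E\operatorname{Cov}(\zeta\mid\mathcal G)\big]+O_d(\rho^3). \tag{C.3}$$

To prove this, take as reference the product of the laws of $(\xi,V)$ and $(\zeta,\mathcal G)$. The true law has density

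$$\sigma^{-d}\exp\frac{2\rho\,\zeta\cdot\xi-\rho^2\|\zeta\|^2-\rho^2\|\xi\|^2}{2\sigma^2}=1+\rho\,\zeta\cdot\xi+O_d(\rho^2)\quad\text{in }L^3 .$$

Conditional expectation contracts $L^3$. So the density of $(V,\mathcal G)$ is $1+x$, with $x=\rho\,\mathbb E[\zeta\mid\mathcal G]\cdot\mathbb E[\xi\mid V]+O_d(\rho^2)$ in $L^3$. Since $|(1+x)\log(1+x)-x-x^2/2|\le|x|^3/2$ for $x\ge-1$,

$$\mathsf I(V:\mathcal G)=\tfrac12\rho^2\operatorname{tr}\big[Q_V(0)\operatorname{Cov}\mathbb E[\zeta\mid\mathcal G]\big]+O_d(\rho^3).$$

Subtracting this from the same formula with $(\zeta,\mathcal G)$ in place of $\mathcal G$ gives (C.3).

### C.3 A single stage

Let $\xi=K(z)\varepsilon$ be a stage (3.5) on $\mathbb R^d$, with $h\le1$, and let $V_t=g(\xi_t,R_t)$. Put $\bar Q=p^{-1}\sum_jU_j^{\top}Q_V(0)U_j$. We claim that the dynamical dependence of $V$ on $\xi$ satisfies

$$\mathsf T\ge\tfrac12he^{-2h}\operatorname{tr}\big[\bar Q\,\big(I-Q_V(2h)\big)\big]-O_d(p^{-1/2}). \tag{C.4}$$

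For $A\subseteq\{1,\dots,p\}$ write $b_A=\sum_{j\in A}b_j$. Since $b_{j+1}\ge3b_j$, all sums of the lags with coefficients in $\{-1,0,1\}$ are distinct. In particular $\xi_t$ is standard Gaussian.

Call the innovations $\varepsilon_{-b_A}$ the *hub*, and let $Z$ be the hub without $\varepsilon_0$. Then $\xi_0$ is $\sigma^p\varepsilon_0$ plus a function of $Z$. Separating the terms with $j\in A$ from the rest gives

$$\xi_{b_j}=\rho\zeta_j+\sigma W_j .$$

Here $\zeta_j$ is standard Gaussian, and equals $\sigma^{p-1}U_j\varepsilon_0$ plus a function of $Z$. The $W_j$ are standard Gaussians built from disjoint sets of innovations outside the hub.

Let $Z^c$ denote the past innovations outside the hub. They are independent of $(\varepsilon_0,Z,V_0)$, so (2.5) gives

$$\mathsf T\ge\mathsf I(\varepsilon_0:V_{b_1},\dots,V_{b_p},Z^c\mid V_0,Z)\ge\sum_j\mathsf I(\zeta_j:V_{b_j}\mid\mathcal G_j), \tag{C.5}$$

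where $\mathcal G_j=(V_0,Z,V_{b_1},\dots,V_{b_{j-1}})$.

Given $Z$ and all the $\xi_{b_j}$, the covariance of $\xi_0$ is $e^{-h}(1+p\rho^2\sigma^{2p-4})^{-1}I$. This is at least $e^{-2h}I$, because $p\rho^2\le h$. By Section C.1,

$$\mathbb E\operatorname{Cov}(\zeta_j\mid\mathcal G_j)=\sigma^{-2}U_j\,\mathbb E\operatorname{Cov}(\xi_0\mid\mathcal G_j)\,U_j^\top\succeq\sigma^{-2}e^{-2h}\,U_j\big(I-Q_V(2h)\big)U_j^\top .$$

Apply (C.3) to each term of (C.5). Since $p\rho^2/\sigma^2\ge h$ and $p\rho^3\le p^{-1/2}$, we obtain (C.4).

### C.4 The cascade

Fix a large integer $J$ and put $h=s/J$. Starting from $H_0=I$, define for $k<J$

$$H_{k+1}(z)=H_k(z)K(z^N),\qquad N>\ell:=\deg H_k .$$

Here $K$ is a stage of strength $h$ whose $U_j$ run equally often through the signed permutation matrices. At each step we shall choose first $N$, then $p$, then the lags. The system of (3.2) is $H_J$.

Any $N$ consecutive values of $K(z^N)\varepsilon$ are independent standard Gaussians. By induction, the system $H_k$ has $\Gamma=I$ and $\Sigma=e^{-kh}I$.

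Each factor $F$ of $K$ has $\langle(FF^*)^{-1}\rangle=(\sigma^2-\rho^2)^{-1}I$, and $(\sigma^2-\rho^2)^{-p}\to e^{2h}$ as $p\to\infty$. For continuous matrix functions, $\langle A(z)^*B(z^b)A(z)\rangle\to\langle A^*\langle B\rangle A\rangle$ as $b\to\infty$, as one checks on trigonometric polynomials. So for any $N$ and all large $p$, we may choose the lags successively so large as to maintain

$$e^{k(2h-h^2)}I\preceq\Omega_k^{-1}\preceq e^{k(2h+h^2)}I. \tag{C.6}$$

For $H_J$ this gives $\mathsf P^*=ns/2$ and $|\mathsf D^*-\mathsf P^*|\le nsh/2$.

Now fix a coarse-graining $f$. Drive $H_k$ by white noise $\xi$, split as in (C.1) at every time, and let $\xi'$ denote the whole sequence. Define

$$\phi_k(u)=\tfrac2n\,\mathsf I(Y_0:Y^-,\xi'),\qquad \Delta_k(u)=\phi_0(u+kh)-\phi_k(u).$$

Then $\phi_0=\frac2n\kappa_Y$. Given $\xi'$ and the past of $\xi''$, the covariance of $X_0$ is $e^{-u-kh}I$. Hence $\Delta_k\ge0$ and $\phi_k(u)\le u+s$. For the final system, $\mathsf T=\frac n2\Delta_J(0)$.

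**Blocks.** The variable $V=Y_{\ell+1..N}$ is a coarse-graining of the standard Gaussian vector $\xi_{1..N}$. Put

$$G(u)=\frac2{nN}\sum_{i=\ell+1}^N\mathsf I(Y_i:Y_{\ell+1..i-1},\xi')=G(0)+\frac2{nN}\kappa_V(u).$$

Extending each history to the infinite past increases the sum by $\mathsf I(V:Y_{\le\ell}\mid\xi')$. Given $\xi'$, the process $X$ is a shifted and scaled copy of itself, so this increase is at most $\mathsf I(X_{1..N}:X_{\le0})$. By (A.2) we may choose $N$, independently of $f$, so that

$$\ell/N\le h^2,\qquad 0\le\phi_k-G\le h^2\quad\text{on }[0,6]. \tag{C.7}$$

Let $Q_{ij}$ be the $n\times n$ blocks of $Q_V$, and let $q_{ij}=\frac1n\operatorname{tr}Q_{ij}$. Then $G'=\frac1N\sum_iq_{ii}$.

Each $q_{ii}$ is at most $q_\infty:=\frac1n\mathbb E\|\mathbb E[\xi_0''\mid Y_{\mathbb Z},\xi']\|^2$. For fixed $f$, martingale convergence shows that $G'\to q_\infty$ as $N\to\infty$. Thus $\phi_k$ is an integral of $q_\infty$. In particular it is nondecreasing and $1$-Lipschitz, and $e^uq_\infty(u)$ is nondecreasing.

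**Off-diagonal terms.** We claim that

$$\sum_{i\ne j}q_{ij}(u)^2\le2N\big[\phi_0(u+kh)-G(u)\big]. \tag{C.8}$$

Write $x=\xi''_{1..N}$, and regard $Y_1,\dots,Y_\ell$ as constants. Let $\tilde x$ be a conditionally independent copy of $x$ given $(V,\xi')$. Then $Q_{ij}=\mathbb E[x_i\tilde x_j^\top]$.

Both $x$ and $\tilde x$ are standard Gaussian. A law with mean $a$ has relative entropy at least $\|a\|^2/2$ from the standard Gaussian. Using Bessel's inequality, this fact, and the independence of $x_i$ from $(x_{<i},Y_{<i},\xi')$, we get

$$\sum_{j<i}\|Q_{ij}\|_F^2\le\mathbb E\big\|\mathbb E[x_i\mid\tilde x_{<i}]\big\|^2\le2\,\mathsf I(x_i:\tilde x_{<i})\le2\,\mathsf I(x_i,Y_i:\tilde x_{<i}\mid x_{<i},Y_{<i},\xi').$$

Sum over $i$ and apply (A.1) twice:

$$\begin{aligned}\sum_i\mathsf I(x_i,Y_i:\tilde x_{<i}\mid x_{<i},Y_{<i},\xi')&\le\sum_j\mathsf I(\tilde x_j:x,Y_{>j}\mid Y_{\le j},\tilde x_{<j},\xi')\\&=\sum_j\mathsf I(\tilde x_j:Y_{>j}\mid Y_{\le j},\tilde x_{<j},\xi')\\&=\sum_i\mathsf I(Y_i:\tilde x_{<i}\mid Y_{<i},\xi').\end{aligned}$$

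The middle step uses the conditional independence of $x$ and $\tilde x$. In the last sum we may replace $\tilde x$ by $x$, so it equals $\frac n2[(N-\ell)\phi_0(u+kh)-NG(u)]$. Since $Q_V$ is symmetric and $q_{ij}^2\le\|Q_{ij}\|_F^2/n$, (C.8) follows.

**Adding a stage.** Now let $\xi=K(z^N)\varepsilon$. Split $\varepsilon$ as in (C.1), with $u\le3$, which induces a splitting of $\xi$. Cut time into blocks of length $N$, and let $V_m$ be the variable $V$ formed from block $m$.

The sequence of blocks of $(\xi',\xi'')$ is the output of a stage on $\mathbb R^{2nN}$, with matrices $I_{2N}\otimes U_j$. Consider its coarse-graining consisting of $V_m$ together with block $m$ of $\xi'$. Its $Q$-matrix at level $v$ is $\operatorname{diag}(I,Q_V(u+v))$. Its dynamical dependence is $\kappa_V(u+h)-\mathsf I(V_0:V^-,\varepsilon')$, because $\xi'$ evolves independently of $\xi''$.

Averaging $U^\top AU$ over signed permutations gives $(\operatorname{tr}A/n)I$. So (C.4), with $p$ large enough, yields

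$$\frac2{nN}\mathsf I(V_0:V^-,\varepsilon')\le G(u+h)-G(0)-h\Theta+O(h^2),$$

where

$$\Theta=\frac1N\Big[\sum_iq_{ii}(u)\big(1-q_{ii}(u+2h)\big)-\sum_{i\ne j}q_{ij}(u)\,q_{ij}(u+2h)\Big]\in[0,1].$$

Next, $\frac n2\phi_{k+1}(u)$ is the limit of $\frac1L\sum_{t=1}^L\mathsf I(Y_t:Y_{1..t-1},\varepsilon')$. This sum is the mean relative entropy of the law of $Y_{1..L}$ given $\varepsilon'$ from the product of the unconditional marginals. It is therefore unchanged if we reveal the $Y_t$ in another order.

Reveal the $V_m$ first. Each contributes at most $\frac{nN}2G(0)+\mathsf I(V_0:V^-,\varepsilon')$. Each of the remaining $\ell$ symbols per block contributes at most $\mathsf I(X_0:X^-,X^+,\varepsilon')\le\frac n2(u+2)$, by (C.6). With (C.7), we conclude that

$$\phi_{k+1}(u)\le\phi_k(u+h)-h\Theta+O(h^2),\qquad \Theta\ge0. \tag{C.9}$$

Finally we bound $\Theta$ by chord slopes. Put $\lambda=\sqrt h$ and, for $u\ge\lambda$,

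$$q_-=\frac{\phi_k(u)-\phi_k(u-\lambda)}\lambda,\qquad q_+=\frac{\phi_k(u+2h+\lambda)-\phi_k(u+2h)}\lambda .$$

Since $e^uG'$ and $e^uq_\infty$ are nondecreasing, (C.7) gives $G'(u)\ge q_--O(\lambda)$ and $q_{ii}(u+2h)\le q_++O(\lambda)$. Bound the off-diagonal sum by Cauchy–Schwarz and (C.8), using that $\Delta_k$ is $1$-Lipschitz. The result is

$$\Theta\ge q_-(1-q_+)-2\Delta_k(u)-O(\lambda). \tag{C.10}$$

### C.5 Comparison with a parabola

Write $\phi=\phi_0$ and $\chi(v)=v-\phi(s+v)+\phi(s)$. For the final system, $\mathsf P=\frac n2\phi(s)$.

If $\Omega\succeq e^{-s-v}I$, we may enlarge $(X^-,X^+)$ to Gaussian side information $Z$ with $\operatorname{Cov}(X_0\mid Z)=e^{-s-v}I$. Then

$$\mathsf D\le\mathsf I(X_0:Z\mid X^-)-\mathsf I(Y_0:Z\mid X^-)=\tfrac n2\chi(v). \tag{C.11}$$

By (C.6) this applies with $v=s+sh$, so $\mathsf D\le\frac n2(\chi(s)+sh)$.

Put

$$m=\frac{\min\{\phi(s),\chi(s)\}}{e^s-1},\qquad \theta=m(1-m).$$

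By (C.2), $\phi(u)$ is convex in $1-e^{-u}$ and $\chi(v)$ is concave in $e^v$. Both vanish at $0$. Comparing each with its chord gives

$$\phi(s)-\phi(s-v)\ge mv,\qquad \chi(v)\ge mv\qquad(0\le v\le s). \tag{C.12}$$

The left derivative of $\phi$ at $s$ is at most the right derivative. So $m\le1-m$, that is, $m\le\frac12$.

Let $\eta=h^{1/4}$ and $r_k=s-kh+\eta$. Define

$$\Psi_k(u)=\phi(s)-s\theta+\eta+E_k+\frac{u^2}{4r_k},\qquad E_0=0,\quad E_{k+1}=E_k+2kh^2\theta+Ch^{5/4},$$

where $C$ is a large absolute constant.

For $q\in[0,1]$ and $x=u+kh$, the inequality $u^2/4r\ge qu-q^2r$ gives

$$\Psi_k(u)\ge\phi(s)+q(x-s)-s\theta+q(1-q)(s-kh).$$

Take $q=m$ if $x\le s$, $q=1-m$ if $s\le x\le2s$, and $q=1$ if $x\ge2s$. In the last case, note that $\chi(x-s)\ge\chi(s)\ge s\theta$. By (C.12) we obtain, for all $u\ge0$,

$$\phi(u+kh)\le\Psi_k(u)+kh\theta. \tag{C.13}$$

We now show by induction that $\phi_k\le\Psi_k$ on $[0,\infty)$. The case $k=0$ is (C.13). For the step it suffices to treat $u\le2r_k\le3$, since beyond this point $\Psi_{k+1}$ has slope at least $1$. Put $q=u/2r_k\in[0,1]$. Then

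$$\Psi_k(u+v)=\Psi_k(u)+qv+\frac{v^2}{4r_k},\qquad \Psi_{k+1}(u)\ge\Psi_k(u)+hq^2+E_{k+1}-E_k .$$

There are three cases.

1. If $\phi_k(u)\le\Psi_k(u)-h$, then (C.9) and the Lipschitz bound give $\phi_{k+1}(u)\le\Psi_k(u)+O(h^2)$.

2. If $u<\lambda=\eta^2$, then $q\le\eta$, and (C.9) gives $\phi_{k+1}(u)\le\Psi_k(u)+O(h^{5/4})$.

3. Otherwise $\phi_k(u+2h)\ge\phi_k(u)>\Psi_k(u)-h$, while $\phi_k\le\Psi_k$ everywhere. Hence $q_-\ge q-O(\eta)$ and $q_+\le q+O(\eta)$. Also $\Delta_k(u)\le kh\theta+h$, by (C.13). Then (C.9) and (C.10) give
$$\phi_{k+1}(u)\le\Psi_k(u)+hq-hq(1-q)+2kh^2\theta+O(h^{5/4}).$$

In every case $\phi_{k+1}(u)\le\Psi_{k+1}(u)$, which completes the induction.

Since $E_J\le s^2\theta+O(\eta)$, evaluating at $u=0$ gives

$$\mathsf T=\tfrac n2\big[\phi(s)-\phi_J(0)\big]\ge\mathsf P^*(1-s)\theta-O(n\eta).$$

Let $\mu=\mathsf M/\mathsf P^*$. As $s/(e^s-1)\ge1-s/2$, we have $m\ge(1-s/2)\mu-h$. The function $m(1-m)$ is $1$-Lipschitz on $[0,1]$, and on $[0,\frac12]$ it is increasing and at least $m/2$. Therefore

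$$\theta\ge(1-s/2)\,\mu\max\{\tfrac12,1-\mu\}-h .$$

Taking $J$ large proves (3.2). ∎

## Appendix D. Proof of the bounded-order bound (3.6)

We use the theorem of Hastings (2007). Fix an even $r_0\ge4$, and take $r_0/2$ independent Haar unitaries on $\mathbb C^m$ together with their inverses. On traceless matrices with the Frobenius norm, the operator norm of $A\mapsto r_0^{-1}\sum U^*AU$ converges in probability to $2\sqrt{r_0-1}/r_0$ as $m\to\infty$.

View each $U$, and also $iU$, as an orthogonal matrix on $\mathbb R^{2m}$. Including $iU$ cancels the antilinear part of a real symmetric matrix, whose complex-linear part is Hermitian. Thus for each $\eta\in(0,1)$ there is an $r$ such that, for all large even $n$, some list of $r$ orthogonal matrices satisfies

$$\Big\|\frac1r\sum U^\top AU-\frac{\operatorname{tr}A}nI\Big\|_F\le\eta\|A\|_F\qquad\text{for all symmetric }A. \tag{D.1}$$

**The system.** Let $X=K(z)\varepsilon$ be one stage with $h=1$, whose $U_j$ cycle through this list. Take $p\ge r/\eta^2$ to be a large multiple of $r$.

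The coefficients of $K^{-1}$ are bounded in norm by those of the scalar series $\prod_j(\sigma-\rho z^{b_j})^{-1}$. As in (C.6), we may therefore choose the lags, independently of $n$, so that $\Omega\succeq e^{-3}I$. The order then depends only on $\eta$.

**An estimate of $\varepsilon_0$.** Use the notation of Section C.3, with $\xi=X$ and $V=Y$. Let $A_j$ be the part of $\sigma W_j$ built from innovations at negative times. Then $X_{b_j}=A_j+e^{-u_j/2}x_j$, where $x_j$ is standard Gaussian and independent of $A_j$, and

$$e^{-u_j}=\rho^2+\sigma^{2(p-j+1)},\qquad u_j=1-j/p+O(1/p).$$

The correlation of $x_j$ with $\zeta_j$ is $\rho_j=\rho e^{u_j/2}$.

The estimates $v_j=\mathbb E[x_j\mid Y_{b_j},A_j]$ are conditionally independent given the hub. They satisfy $\operatorname{Cov}v_j=\mathbb E[v_jx_j^\top]=Q_j$, where $Q_j:=Q_Y(u_j)$. Conditioning on the hub multiplies the degree-$i$ Hermite component of $\mathbb E[v_j\mid x_j]$ by $\rho_j^i$. Hence, in $L^2$,

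$$\mathbb E[v_j\mid\text{hub}]=\rho_jQ_j\zeta_j+O(\sqrt n/p).$$

Set

$$\hat v=\sum_j\rho_jU_j^\top\big(v_j-\rho_jQ_j\mathbb E[\zeta_j\mid Z]\big),\qquad w=\frac1n\sum_j\rho_j^2\operatorname{tr}Q_j .$$

By (C.2), the matrices $e^{u_j}Q_j$ are monotone in $j$ and bounded by $eI$. Comparing the sum defining $w$ with an integral gives $2\mathsf P/n-O(\eta)\le w\le e$.

Monotonicity also shows that the increments of $e^{u_j}Q_j$ over successive cycles have squared Frobenius norms summing to $O(n)$. Freezing these matrices within each cycle therefore changes $\sum_j\rho_j^2U_j^\top Q_jU_j$ by $O(\sqrt{nr/p})$ in Frobenius norm. By (D.1), this sum equals $wI+O(\eta\sqrt n)$. Consequently

$$\mathbb E[\hat v\mid\text{hub}]=\sigma^{p-1}w\,\varepsilon_0+O(\eta\sqrt n)\ \text{ in }L^2,\qquad \mathbb E\|\hat v\|^2=O(nw+n\eta). \tag{D.2}$$

**The bound.** Let $\mathcal O=(Y_{b_1},\dots,Y_{b_p},Z^c)$. Let $m_\gamma$ be the conditional mean of $\varepsilon_0$ given $(Y_0,Z,\sqrt\gamma\,\varepsilon_0+W)$, with $W$ independent standard noise. Let $m^{\mathcal O}_\gamma$ be the conditional mean given $\mathcal O$ as well.

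With $\gamma_0=e^2-1$, (C.5), data processing and the formula of Guo et al. give

$$\mathsf T\ge\mathsf I(\sqrt{\gamma_0}\,\varepsilon_0+W:\mathcal O\mid Y_0,Z)=\frac12\int_0^{\gamma_0}\mathbb E\|m_\gamma^{\mathcal O}-m_\gamma\|^2\,d\gamma .$$

The vector $\hat v$ is a function of $(\mathcal O,Z)$. So for $0\le\beta\le1$ the integrand is at least

$$2\beta\,\mathbb E[\hat v\cdot(\varepsilon_0-m_\gamma)]-\beta^2\mathbb E\|\hat v\|^2 .$$

Given the hub, $\hat v$ is independent of $m_\gamma$. By (D.2), the first expectation is $\sigma^{p-1}w\,\mathbb E\|\varepsilon_0-m_\gamma\|^2+O(\eta n)$. By (C.11) with $s=1$,

$$\frac12\int_0^{\gamma_0}\mathbb E\|\varepsilon_0-m_\gamma\|^2d\gamma=\frac n2\chi(2)\ge\mathsf D .$$

Since $2\sigma^{p-1}\ge1$, we obtain $\mathsf T\ge\beta w\mathsf D-O(\beta^2nw+\eta n)$. Note that $\mathsf D\le n$. Take $\beta$ to be a small absolute multiple of $\mathsf D/n$, and $\eta$ a small multiple of $\delta$. This proves (3.6). ∎
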